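# Sharp Step-Size Conditions for Recovery of Pairwise Self-Rewarded Softmax Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax policy trained on sampled comparisons from a policy-dependent evaluator is known to recover the optimal action when the bias dispersion $\varepsilon$ is below a threshold $\Psi_L(\Delta)$. At the threshold, recovery is guaranteed only for two or three actions. These results assume square-summable step sizes. We remove that assumption away from the threshold and determine what replaces it at the threshold, assuming only bounded conditional noise variance. Below the threshold, every bounded schedule with divergent sum recovers almost surely, including every constant step size. At the threshold, cube-summable steps suffice for two or three actions. For regular schedules with cumulative step size $S_t$, we obtain exact tests. Two actions always recover if and only if $\sum_t\eta_t^2/(\sqrt{S_t}\log^2S_t)<\infty$, and three actions if and only if $\sum_t(S_t\log S_t)^{-3/2}=\infty$. For $\eta_t\asymp t^{-\alpha}$, the smallest action set that can fail therefore has size four when $\alpha>1/3$, three when $\alpha=1/3$, and two when $\alpha<1/3$. In the last regime, three actions can converge to a suboptimal vertex even with correct rankings and bounded symmetric noise.

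## 1 Introduction

In self-rewarding training, a model scores its own responses (Yuan et al., 2024), so the scores move with the policy. Anonymous (2026) model this loop by a finite softmax policy that compares two sampled actions per round. They identify a sharp threshold $\Psi_L(\Delta)$ on evaluator bias. Recovery is guaranteed below it and can fail above it. At equality, with $L>0$, it is guaranteed exactly when there are at most three actions.

That theorem requires $\sum_t\eta_t^2<\infty$, which excludes both constant steps and $\eta_t\asymp t^{-1/2}$. Its proof subtracts a convergent martingale from the logits, and with larger steps this martingale need not converge. For larger steps, that paper gives only a two-action boundary example in which a constant step fails.

Other results do not settle the matter. Gradient bandits converge with any constant step when rewards are bounded and have fixed means (Mei et al., 2024; Robertson et al., 2025). There are extensions to policy-dependent baselines (Liu et al., 2026) and to a diffusion model (Jia & Ouyang, 2026). In all of these, the reward gaps are fixed. In stochastic approximation toward a stable point, $\sum_t\eta_t^k<\infty$ suffices when the noise has $k$ moments, and this exponent is sharp (Nguyen et al., 2026). That might suggest that finite variance forces square summability here too. Step-size transitions are also known for the Narendra two-armed bandit (Lamberton et al., 2004) and near degenerate equilibria (Karatapanis, 2018), which are different recursions.

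Two questions remain. Does the threshold move when the steps are large? And is the boundary transition at four actions a property of the update, or does it depend on the schedule?

**Contributions.**

1. **One threshold for all bounded schedules.** Below $\Psi_L(\Delta)$, recovery holds almost surely for every bounded schedule with divergent sum. Above it, failure is possible for every such schedule.
2. **Exact step-size tests at the boundary.** Cube summability suffices for two or three actions. For each of these action counts we give a series condition that is necessary for all bounded schedules and sufficient for regular ones. Four or more actions can fail under every bounded schedule.
3. **Failure with three actions and bounded noise.** For $\eta_t\asymp t^{-\alpha}$ with $\alpha<1/3$, a correctly ranking evaluator with bounded symmetric noise can lead to a suboptimal action with probability arbitrarily close to one.

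The threshold, its bias geometry, the evaluator families, and the plan of proving approach and then trapping come from Anonymous (2026). Bounding logit variance by logit drift, and deriving exploration from the conserved logit sum, follow ideas of Mei et al. (2024) and Robertson et al. (2025). At the boundary the variance is no longer bounded by the drift, and most of our work concerns that case.

## 2 Policy-Dependent Evaluation without Square Summability

### 2.1 Problem Setup and Assumptions

We use the model of Anonymous (2026). There are $K\ge2$ actions with rewards $r\in\mathbb R^K$, a unique optimal action $\star$, and minimum gap $\Delta=\min_{j\ne\star}(r_\star-r_j)>0$. At a policy $\mu$, the evaluator has mean scores $s_i(\mu)=r_i+b_i(\mu)$.

Given the history $\mathcal F_t$, the learner draws $A_t,B_t$ independently from $\pi_t=\mathrm{softmax}(\theta_t)$ and sets
$$\theta_{t+1}=\theta_t+\eta_tg_t,\qquad g_t=\tfrac12\big(s_{A_t}(\pi_t)-s_{B_t}(\pi_t)+\zeta_t\big)(e_{A_t}-e_{B_t}).\tag{U}$$
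The initial logits are finite. We write $p_t=\pi_{t,\star}$ and $x_t=\theta_{t,\star}$. The logit sum is conserved, and we normalize it to zero.

**Assumptions.** Fix $\varepsilon,L\ge0$ and $\sigma>0$.

- **(A1) Bias dispersion.** $\mathrm{Var}_{i\sim\mu}(b_i(\mu))\le\varepsilon^2$ for every $\mu$ in the closed simplex.
- **(A2) Sensitivity.** Each $b_i-b_j$ is $L$-Lipschitz on the closed simplex for $\mathrm{TV}(\mu,\mu')=\frac12\|\mu-\mu'\|_1$.
- **(A3) Noise.** $\mathbb E[\zeta_t\mid\mathcal F_t,A_t,B_t]=0$ and $\mathbb E[\zeta_t^2\mid\mathcal F_t,A_t,B_t]\le\sigma^2$.
- **(A4′) Bounded steps.** The steps are deterministic, $0<\eta_t\le\bar\eta<\infty$, and $\sum_t\eta_t=\infty$.

The first three assumptions are unchanged. In the fourth, $\bar\eta$ is arbitrary and the requirement $\sum_t\eta_t^2<\infty$ is dropped.

For given parameters and schedule, we call recovery *universal* if $\pi_t\to e_\star$ almost surely for every reward vector with minimum gap $\Delta$, every admissible evaluator and noise law, and every initialization.

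### 2.2 Step-Size Tests and Main Result

The threshold is
$$\Psi_L(\Delta)=\max_{0\le y\le1}\sqrt{y(1-y)}\,(\Delta-Ly)_+ .$$
Put $S_t=e^3+\sum_{k<t}\eta_k$, where the offset keeps iterated logarithms positive. Define
$$\Sigma_2=\sum_t\frac{\eta_t^2}{\sqrt{S_t}\,\log^2S_t},\qquad\Sigma_3=\sum_t\frac1{(S_t\log S_t)^{3/2}}.$$

A schedule is *regular* if, for each $k\in\{0,\frac14,\frac12\}$, the sequence $\eta_t\sqrt{S_t}\,(\log S_t)^k$ is within constant factors of a monotone sequence. Schedules comparable to products of powers of $t$ and its iterated logarithms are regular.

**Theorem 1 (Recovery with bounded steps).** *Under (A1)–(A3) and (A4′), the following hold for update (U).*

1. *If $\varepsilon<\Psi_L(\Delta)$, recovery is universal for every $K$.*
2. *Suppose $L>0$ and $\varepsilon=\Psi_L(\Delta)$.*
   - *(a) If $\sum_t\eta_t^3<\infty$, recovery is universal for $K=2$ and $K=3$.*
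   - *(b) Universal recovery requires $\Sigma_2<\infty$ when $K=2$, and $\Sigma_3=\infty$ when $K=3$. For regular schedules, these conditions are also sufficient.*
   - *(c) For $K\ge4$, recovery is never universal. Failure can have probability arbitrarily close to one, with no noise and with $\star$ ranked strictly first at every interior policy.*
3. *If $\varepsilon>\Psi_L(\Delta)$, then for every $K$ there are an admissible instance and an action $w\ne\star$ such that $\mathbb P(\pi_t\to e_w)\to1$ as $\pi_{0,w}\to1$. This limit is uniform over noise laws and schedules with given $\sigma$ and $\bar\eta$.*

Square-summable steps are cube-summable, so this contains the classification in Theorem 1 of Anonymous (2026). In the remaining case $L=0$, $\varepsilon=\Delta/2$, their example with all scores equal and no noise defeats every schedule.

For schedules $\eta_t\asymp(t+2)^{-\alpha}\log^\beta(t+2)$ satisfying (A4′), universal recovery at the boundary is as follows (Appendix D).

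| Schedule | $K=2$ | $K=3$ | $K\ge4$ |
|---|---|---|---|
| $\alpha>\frac13$, or $\alpha=\frac13$ and $\beta\le-\frac13$ | holds | holds | fails |
| $\alpha=\frac13$ and $-\frac13<\beta<\frac23$ | holds | fails | fails |
| $\alpha=\frac13$ and $\beta\ge\frac23$, or $\alpha<\frac13$ | fails | fails | fails |

## 3 Correct Rankings and Bounded Noise with Three Actions

The counterexamples for Theorem 1(2b) use rare large noise values. For three actions, the exponent $1/3$ is sharp without them.

**Critical evaluator.** We use the family of Anonymous (2026), up to a common offset. Take an action $w\ne\star$ and call the remaining actions auxiliary. Set $r_\star=\Delta$, $r_w=0$, and $r_a=-1$ for each auxiliary $a$. With $p=\pi_\star$, let $b_\star=-(\Delta-Lp)_+$ and let all other biases vanish. The scores are
$$s_\star=d:=\min\{\Delta,Lp\},\qquad s_w=0,\qquad s_a=-1.\tag{1}$$
This evaluator is admissible at $\varepsilon=\Psi_L(\Delta)$. For $L>0$ it ranks $\star$ strictly first whenever $p>0$.

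**Theorem 2 (Failure under bounded noise).** *Let $K=3$ and $L>0$, and use evaluator (1). Assume (A4′) and $\eta_t\ge cS_t^{-\gamma}$ for some $c>0$ and $\gamma\in(0,\frac12)$. There is a symmetric noise law with values in $\{-\sigma,0,\sigma\}$, depending only on the current policy and pair, with the following property. From $(\theta_{0,\star},\theta_{0,w},\theta_{0,a})=(0,n_0,-n_0)$,*
$$\mathbb P(\pi_t\to e_w)\longrightarrow1\qquad\text{as }n_0\to\infty.$$

The hypothesis covers $\eta_t\asymp t^{-\alpha}$ for $0\le\alpha<1/3$, and hence every constant step, however small. The noise is active while the optimal logit is above a slowly falling level, and absent below it. The logit therefore spends long periods where its drift is negligible, while $w$ keeps gaining against the auxiliary action. Appendix C.4 gives the proof.

## 4 Why the Critical Exponent Is One Third

This section outlines the boundary argument. Full proofs are in Appendices A–D.

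### 4.1 Drift absorbs the variance up to a cubic remainder

Let $\chi_t=p_t(1-p_t)$. At the boundary, $x_t$ has drift at least of order $\eta_t\chi_t^2$ and variance at most of order $\eta_t^2\chi_t$.

**Key fact (Cubic remainder).** For every weight $h\in[0,1]$,
$$h^2\eta^2\chi\le h\eta\chi^2+h^3\eta^3\mathbf 1\{\chi<\eta\}.\tag{2}$$
This is immediate when $\chi\ge\eta$, and otherwise follows from the arithmetic–geometric mean inequality. For cube-summable steps, the total variance is thus at most a constant times one plus the total drift, even if both are infinite.

### 4.2 With three actions, failure forces the optimal logit downward

If the alternatives are $1$ and $2$, the zero logit sum gives $p^2=e^{3x}\pi_1\pi_2$. Comparisons between the alternatives are therefore accompanied by drift toward $\star$, unless $x$ is very negative.

**Key fact (Required depth).** Suppose $\sum_{t<T}\eta_t^3=O(\sqrt{\log S_T})$. On almost every path with $\sup_tp_t<1$, eventually
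$$\min_{t\le T}x_t\le-\tfrac17\log\log S_T .$$
To exclude this descent, we apply (2) with a weight that depends on the running minimum of $x_t$. Such weights come from the martingales of Azéma & Yor (1979). We use a pathwise form in the style of Acciaio et al. (2013).

### 4.3 The two series count rare noise events

With two actions, a vanishing endpoint gap slows convergence to $1-p_t\asymp S_t^{-1/2}$. A noise value that erases the log odds can then have probability of order $\eta_t^2/\log^2S_t$ per comparison. The series $\Sigma_2$ counts these resets.

With three actions, centered noise can reverse a margin of order $p$, except with probability of order $p^2$ per comparison. Under the reversed margin, $p_t$ is at most of order $(S_t\log S_t)^{-1/2}$ in an averaged sense. The series $\Sigma_3$ then controls the total exceptional probability $\sum_tp_t^3$. If it converges, there is a positive probability that no exception ever occurs.

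## 5 Discussion and Conclusion

The threshold $\Psi_L(\Delta)$ is the same for all bounded schedules. The smallest action set that can fail at the threshold does depend on the schedule, and it can have size four, three, or two.

The recovery proofs use only the zero-sum property and the moment bounds (3) below. They therefore also apply to the one-sample update $g_t=R_t(e_{A_t}-\pi_t)$, provided $R_t$ has conditional mean $s_{A_t}(\pi_t)$ and bounded conditional second moment.

Some cases remain open. For irregular schedules at the boundary, we give sufficient conditions (Proposition 6) and necessary ones, but no equivalence. We do not treat unbounded schedules or find the exact tests for bounded noise. Our example for $K\ge4$ is noiseless, whereas for square-summable steps Anonymous (2026) obtain failure under every admissible noise law.

## A Bias Geometry and Martingale Tools

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\partial X_t=X_{t+1}-X_t$. Put $Z_t=\sum_ie^{\theta_{t,i}}$, $u_t=\log S_t\ge3$, and $v_t=\log u_t>1$.

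Positive constants $c,C$ may change between occurrences and never depend on time. In pathwise estimates they may depend on the path. In supermartingale and probability estimates they are deterministic and independent of the initialization.

### A.1 Score margins

The next lemma restates the deterministic bounds of Anonymous (2026, Lemmas 6, 7 and 10). We include a short proof.

**Lemma 3.** *Under (A1)–(A2), all score differences are bounded by a constant $G$. Suppose $\varepsilon\le\Psi_L(\Delta)$. Let $y_0\in(0,\frac12]$ attain the maximum defining $\Psi_L(\Delta)$, and put $\kappa=(\Psi_L(\Delta)-\varepsilon)/\sqrt{y_0(1-y_0)}$. At an interior policy, with $\bar s=\sum_i\pi_is_i$ and $\chi=p(1-p)$,*
$$p(s_\star-\bar s)\ge\kappa\chi+Ly_0\chi^2 .$$
*If $p\ge1-y_0$, then also $s_\star-s_j\ge\kappa+L\pi_j$ for all $j\ne\star$.*

*Proof.* At $(e_i+e_j)/2$, (A1) gives $|b_i-b_j|\le2\varepsilon$. By (A2), $|b_i-b_j|\le2\varepsilon+L$ everywhere. A maximizer $y_0\le\frac12$ exists because replacing $y>\frac12$ by $1-y$ cannot decrease the objective.

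Let $q$ be $\pi$ conditioned on the alternatives, and set
$$f(y)=\sum_{j\ne\star}q_j(b_j-b_\star)\big(ye_\star+(1-y)q\big).$$
Then $f$ is $L$-Lipschitz. Between-group variance is at most total variance, so $\sqrt{y(1-y)}|f(y)|\le\varepsilon$. On $[y_0,1-y_0]$ this gives
$$f\le\varepsilon/\sqrt{y_0(1-y_0)}=\Delta-Ly_0-\kappa .$$
By the Lipschitz bound, $f(p)\le\Delta-\kappa-L\min\{p,1-p,y_0\}$ for every $p$. The first inequality follows from $s_\star-\bar s\ge(1-p)(\Delta-f(p))$.

At $\nu=(1-y_0)e_\star+y_0e_j$, (A1) gives $b_j-b_\star\le\Delta-Ly_0-\kappa$. If $p\ge1-y_0$, then $\mathrm{TV}(\pi,\nu)=y_0-\pi_j$, and (A2) gives the second inequality. □

All our examples take $b_\star=-f(p)$ for an $L$-Lipschitz function $f$, with the other biases zero. Such an evaluator satisfies (A2) and has dispersion $\sqrt{p(1-p)}|f(p)|$.

### A.2 Moments and standard facts

Action $i$ belongs to a distinct sampled pair with probability $2\pi_{t,i}(1-\pi_{t,i})$. Averaging (U) gives
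$$\mathbb E_tg_{t,i}=\pi_{t,i}(s_i-\bar s)(\pi_t),\qquad|\mathbb E_tg_{t,i}|+\mathbb E_tg_{t,i}^2\le C\pi_{t,i}(1-\pi_{t,i}).\tag{3}$$

We use three standard facts.

- **(M1)** A square-integrable martingale $M$ converges almost surely on $\{\langle M\rangle_\infty<\infty\}$ and is $o(\langle M\rangle_T)$ otherwise (Williams, 1991, §§12.13–12.14). Hence, for each $\delta>0$, almost surely $|M_T|\le C+\delta\langle M\rangle_T$ for all $T$.
- **(M2)** If the $\xi_t\ge0$ are uniformly bounded and $\mathcal F_{t+1}$-measurable, then almost surely $1+\sum_{t<T}\xi_t\asymp1+\sum_{t<T}\mathbb E_t\xi_t$. This follows from (M1), since $\mathbb E_t\xi_t^2\le C\,\mathbb E_t\xi_t$.
- **(M3)** A nonnegative supermartingale started at $W_0$ reaches a level $\lambda$ with probability at most $W_0/\lambda$. The sum of its conditional mean decrements is almost surely finite.

We also use integral comparison. If $X_t$ is nondecreasing with bounded increments, and $\psi\ge0$ is nonincreasing and integrable on $[X_0,\infty)$, then $\sum_t\psi(X_t)\,\partial X_t<\infty$.

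## B Stochastic Dynamics and the Recovery Guarantees

Let $\ell_t=\max\{1,\frac12\log(1/\eta_t)\}$ and $Q_T=\sum_{t<T}\eta_t^3$. The boundary proofs use two weighted forms of cube summability.

**(W2)** There is a nondecreasing $\varphi:[1,\infty)\to[1,\infty)$ with
$$\int_1^\infty\frac{\varphi(y)}{y^2}\,dy<\infty,\qquad\sum_t\frac{\eta_t^3}{\ell_t^2\varphi(\ell_t)}<\infty.$$

**(W3)** $Q_T=O(\sqrt{u_T})$, and there is a nonincreasing $h:[1,\infty)\to(0,1]$ with
$$\int_1^\infty h=\infty,\qquad\sum_t\eta_t^3h(v_t)^3<\infty.$$

Condition (W2) implies $\eta_t\to0$ and $\varphi(y)=O(y)$. Cube-summable schedules satisfy both conditions with $\varphi=h=1$.

### B.1 Local trapping

**Lemma 4.** *Fix an action $i$. Suppose that, near $e_i$, one of the following holds:*

*(i) $s_i-s_j\ge c$ for all $j\ne i$;*

*(ii) $s_i-s_j\ge c\pi_j$ for all $j\ne i$, and the schedule satisfies (W2).*

*Then, almost surely, $\limsup_t\pi_{t,i}=1$ implies $\pi_t\to e_i$. In case (i), $\mathbb P(\pi_t\to e_i)\to1$ as $\pi_{0,i}\to1$, uniformly over noise laws and schedules with given $\sigma$ and $\bar\eta$.*

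*Proof.* Let $z_j=\theta_i-\theta_j$, $\underline z=\min_{j\ne i}z_j$, and $q=1-\pi_i$. Take $R\ge2$ so large that $\underline z\ge R$ places $\pi$ in the given neighborhood with $\pi_i\ge3/4$. In this region, (3) gives
$$\mathbb E_t\partial z_{t,j}=\eta_t\big[(\pi_i-\pi_j)(s_i-\bar s)+\pi_j(s_i-s_j)\big]\ge c\eta_tq^k,\qquad\mathbb E_t(\partial z_{t,j})^2\le C\eta_t^2q.$$
Here $k=1$ in case (i). In case (ii) we have $k=2$, because $s_i-\bar s\ge c\sum_{j\ne i}\pi_j^2\ge cq^2/K$.

*A bounded potential.* Use $\varphi(y)=\sqrt y$ in case (i), and the function from (W2) in case (ii). Define
$$F(z)=\int_{\max\{z,1\}}^\infty\varphi(y)y^{-2}\,dy .$$
This function is positive, bounded and nonincreasing, and it tends to zero. Also $\varphi(z)/z\le F(1)$ for $z\ge1$. For $z\ge2$ and every real $z'$, we claim that
$$F(z')-F(z)+\frac{\varphi(z)}{z^2}(z'-z)\le\frac{4F(1)}{z^2}(z'-z)^2.$$
If $z'<z/2$, the left side is at most $F(1)$ and the claim follows. If $z'\ge z/2$, monotonicity of $\varphi$ bounds the left side by
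$$\varphi(z)\int_z^{z'}(z^{-2}-y^{-2})\,dy=\frac{\varphi(z)(z'-z)^2}{z^2z'},$$
and $\varphi(z)/z'\le2F(1)$. Consequently, whenever $\underline z_t\ge R$,
$$\mathbb E_t\partial F(z_{t,j})\le z_{t,j}^{-2}\big(C\eta_t^2q_t-c\eta_tq_t^k\varphi(z_{t,j})\big).\tag{4}$$

In case (i), for large $R$, the right side is at most $-c\eta_tq_tz_{t,j}^{-3/2}$. Set $\epsilon_t=0$ in this case.

In case (ii), the right side is positive only if $q_t\le C\eta_t$. Since $q_t\ge\frac34e^{-z_{t,j}}$ and $\eta_t\to0$, this forces $z_{t,j}\ge\ell_t$ for all $t$ beyond a deterministic time. Maximizing (4) over $q_t$ then bounds it by $\epsilon_t=C\eta_t^3/(\ell_t^2\varphi(\ell_t))$, which is summable.

*Trapping.* In both cases, for large $t$,
$$\sum_{j\ne i}F(z_{t,j})+K\sum_{t'\ge t}\epsilon_{t'}$$
is a nonnegative supermartingale until $\underline z$ falls below $R$. Start it at the first time $t\ge n$ with $\underline z_t\ge n$. By (M3),
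$$\mathbb P\big(\limsup\underline z_t=\infty,\ \liminf\underline z_t<R\big)\le\frac{K\big(F(n)+\sum_{t\ge n}\epsilon_t\big)}{F(R)}.$$
Letting $n\to\infty$, and then $R\to\infty$ along the integers, proves the first claim.

In case (i), the supermartingale can start at time zero. The probability that $\underline z$ ever falls below $R$ is at most $KF(\underline z_0)/F(R)$, which tends to zero uniformly as $\pi_{0,i}\to1$. If it never does, (M3) gives $\sum_t\eta_te^{-\underline z_t}\underline z_t^{-3/2}<\infty$. Then $\underline z_t$ is unbounded, and the first claim applies. □

### B.2 Convergence below the threshold

**Lemma 5.** *Almost surely, $\sum_t\eta_t/Z_t=\infty$.*

*Proof.* Let $U_{T,i}=\sum_{t<T}\mathbf 1\{\theta_{t,i}\le0\}\,\partial\theta_{t,i}$. By (3), its increments have absolute conditional mean and conditional second moment at most $C\eta_t/Z_t$. On the event that the series converges, every $U_{T,i}$ converges by (M1).

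Choose a time after which $U_{\cdot,i}$ oscillates by less than one. If $\theta_{t,i}\le-1$ at a later time, then by induction $\theta_{\cdot,i}$ stays negative and has the same increments as $U_{\cdot,i}$ from then on. So, whether or not this happens, every logit is bounded below. The logits sum to zero, so $Z_t$ is bounded. This contradicts $\sum_t\eta_t=\infty$. □

*Proof of Theorem 1(1).* Let $H_T=\sum_{t<T}\eta_t\chi_t$. By Lemma 3 and (3), $x_T$ has total drift at least $\kappa H_T$, with $\kappa>0$, and total conditional variance at most $CH_T$. By (M1), $x_T\ge\kappa H_T/2-C$. Since $p_t=e^{x_t}/Z_t$,
$$\sum_t\frac{\eta_t}{Z_t}(1-p_t)=\sum_te^{-x_t}\,\partial H_t\le C\sum_te^{-\kappa H_t/2}\,\partial H_t<\infty .$$
Lemma 5 forces $\limsup p_t=1$. Lemmas 3 and 4(i) give convergence. □

### B.3 Convergence at the threshold

In this subsection $L>0$ and $\varepsilon=\Psi_L(\Delta)$. The following proposition contains Theorem 1(2a).

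**Proposition 6.** *Recovery is universal for $K=2$ under (W2), and for $K=3$ under (W2) and (W3).*

Define the total drift and the depth by
$$D_T=\sum_{t<T}\mathbb E_t\partial x_t,\qquad m_T=\max\Big\{1,\max_{t\le T}(-x_t)\Big\}.$$
Lemma 3 and (3) give $\partial D_t\ge c\eta_t\chi_t^2$ and $\mathbb E_t(\partial x_t)^2\le C\eta_t^2\chi_t$.

For $\mathcal F_t$-measurable weights $h_t\in[0,1]$, inequality (2) bounds the conditional variance of $h_t\,\partial x_t$ by $C(h_t\,\partial D_t+h_t^3\eta_t^3\mathbf 1\{\chi_t<\eta_t\})$. Applying (M1) with small $\delta$, almost surely for all $T$,
$$\sum_{t<T}h_t\,\partial x_t\ge\frac12\sum_{t<T}h_t\,\partial D_t-\sum_{t<T}h_t^3\eta_t^3\mathbf 1\{\chi_t<\eta_t\}-C.\tag{5}$$

**Lemma 7 (Bounded depth).** *Let $h:[1,\infty)\to(0,1]$ be nonincreasing with $\int_1^\infty h=\infty$. Then $m_t$ is almost surely bounded on the event*
$$\sum_th(m_t)^3\eta_t^3\mathbf 1\{\chi_t<\eta_t\}<\infty.$$

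*Proof.* On every path,
$$h(m_t)\,\partial x_t\le h(m_{t+1})(x_{t+1}+m_{t+1})-h(m_t)(x_t+m_t)-\int_{m_t}^{m_{t+1}}h .$$
This is an equality if $m_{t+1}=m_t$. Otherwise $x_{t+1}=-m_{t+1}$, and it reduces to $\int_{m_t}^{m_{t+1}}h\le h(m_t)\,\partial m_t$.

Sum up to a time $T$ with $x_T=-m_T$. Since $x_0+m_0\ge0$,
$$\sum_{t<T}h(m_t)\,\partial x_t\le-\int_{m_0}^{m_T}h .$$
By (5), the left side is bounded below on the stated event. If $m_t$ were unbounded, the right side would tend to $-\infty$ along such times. □

**Lemma 8 (Required depth).** *Let $K=3$ and $Q_T=O(\sqrt{u_T})$. Almost surely on $\{\sup_tp_t<1\}$, we have $m_T\ge v_T/7$ for all large $T$.*

*Proof.* Label the alternatives $1,2$, and put $N_T=\sum_{t<T}\eta_t\pi_{t,1}\pi_{t,2}$. Let $j_t$ be the alternative with the smaller logit, with ties broken by index. On the event considered, the other alternative always has probability at least $\delta=(1-\sup_tp_t)/2>0$.

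*Step 1: $u_T\le C(m_T+N_T)$.* Let $U_{T,i}=\sum_{t<T}\mathbf 1\{j_t=i\}\,\partial\theta_{t,i}$. Since $\pi_{t,j_t}\le\pi_{t,1}\pi_{t,2}/\delta$, (3) and (M1) give
$$\max_{t\le T}|U_{t,i}|\le C(1+N_T)\qquad(i=1,2).$$

Fix $T$, put $i=j_T$, and let $k$ be the other alternative. If $j_t=i$ for all $t<T$, then $\theta_{T,i}=\theta_{0,i}+U_{T,i}$.

Otherwise let $t<T$ be the last time with $j_t=k$. The zero sum gives $\theta_{t,k}\le-x_t/2\le m_T/2$, and $\partial\theta_{t,k}=\partial U_{t,k}$. Hence $\theta_{t+1,k}\le m_T/2+C(1+N_T)$. As $\pi_{t+1,k}\ge\delta$, we also have $x_{t+1}\le\theta_{t+1,k}+\log(1/\delta)$. Therefore
$$\theta_{t+1,i}=-x_{t+1}-\theta_{t+1,k}\ge-m_T-C(1+N_T).$$
Finally, $\theta_{T,i}-\theta_{t+1,i}=U_{T,i}-U_{t+1,i}$.

In both cases, all three logits at time $T$ are at least $-C(m_T+N_T)$. By the zero sum and the monotonicity of $m$ and $N$, we get $\|\theta_t\|_\infty\le C(m_T+N_T)$ for all $t\le T$. Thus $N_T\ge(S_T-S_0)e^{-C(m_T+N_T)}$, which proves Step 1.

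*Step 2: $N_T\le Ce^{3m_T}(1+Q_T)$.* The identity $\pi_1\pi_2=e^{-3x}p^2$ and the bound $\chi_t\ge2\delta p_t$ give $\partial N_t\le Ce^{-3x_t}\,\partial D_t$. The increments of $D$ are bounded, so the rounds $t<T$ with $D_t\le4Q_T$ contribute at most $Ce^{3m_T}(1+Q_T)$.

In the other rounds, (5) with unit weights gives $x_t\ge D_t/2-Q_t-C\ge D_t/4-C$. They contribute at most $C\sum_te^{-3D_t/4}\,\partial D_t\le C$.

Together the two steps give $u_T\le Ce^{3m_T}\sqrt{u_T}$, so $m_T\ge v_T/6-C$. □

*Proof of Proposition 6.* By Lemmas 3 and 4(ii), it suffices to show $\limsup p_t=1$. Every $p_t$ is less than one, so we must show that $\{\sup_tp_t<1\}$ is null. Work on this event.

Let $K=2$. Then $x_t$ is bounded above, so $\chi_t\ge e^{-2|x_t|}/4\ge ce^{-2m_t}$. Hence $\chi_t<\eta_t$ implies $\ell_t\le Cm_t$. Since $\varphi(y)=O(y)$, (W2) gives
$$\sum_tm_t^{-3}\eta_t^3\mathbf 1\{\chi_t<\eta_t\}\le C\sum_t\eta_t^3\ell_t^{-3}<\infty .$$
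Lemma 7 with $h(y)=1/y$ shows that $x_t$ is bounded. Then $\chi_t\ge c$, so $D_T\to\infty$, and $\chi_t<\eta_t$ only finitely often. Now (5) with unit weights gives $x_T\to\infty$, a contradiction.

Let $K=3$ and take $h$ from (W3). By Lemma 8, $h(7m_t)\le h(v_t)$ eventually. Lemma 7, applied to $y\mapsto h(7y)$, shows that $m_t$ is bounded. This contradicts $m_t\ge v_t/7\to\infty$. □

## C Failure Constructions

We specify the noise for the orientation in which $\star$ is drawn first, and reverse its sign for the other orientation.

### C.1 Above the threshold, and four or more actions

*Proof of Theorem 1(3).* By continuity, choose $\Delta'>\Delta$ with $\Psi_L(\Delta')\le\varepsilon$. Use the rewards of Section 3 with $b_\star=-(\Delta'-Lp)_+$. At $e_w$, the scores of $\star$, $w$ and the auxiliaries are $\Delta-\Delta'$, $0$ and $-1$. Lemma 4(i) therefore applies to $w$. □

*Proof of Theorem 1(2c).* Use (1) without noise. Start from $x_0=-1$ and $\theta_{0,a}=-n_0<0$ for every auxiliary $a$. Then $x_t$ never decreases and the auxiliary logits never increase. Let $\tau$ be the first time that $x_t>0$.

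Before $\tau$, the logit $\theta_w$ is the largest, so $\pi_w\ge1/K$. The pair $\{w,a\}$ has probability $2\pi_w\pi_a$ and lowers $\theta_a$ by $\eta_t/2$. As the steps are bounded,
$$\mathbb E_t\partial e^{\theta_{t,a}}\le-c\eta_t\pi_{t,a}e^{\theta_{t,a}}=-c\eta_te^{2\theta_{t,a}}/Z_t.\tag{6}$$
Also $\mathbb E_t\partial x_t\le\eta_tp_t(Lp_t+\sum_a\pi_{t,a})\le C\eta_t/Z_t^2$, since all logits except $\theta_w$ are nonpositive. With two distinct auxiliaries $a',a''$,
$$1/Z\le e^{-\theta_w}=e^{x+\sum_a\theta_a}\le e^{\theta_{a'}+\theta_{a''}}\le\sum_ae^{2\theta_a}.$$
Thus $1+x_t+C\sum_ae^{\theta_{t,a}}$, stopped at $\tau$, is a nonnegative supermartingale for a suitable $C$. By (M3), $\mathbb P(\tau<\infty)\le Ce^{-n_0}$.

On $\{\tau=\infty\}$, (6) and (M3) give $\sum_t\eta_te^{2\theta_{t,a}}/Z_t<\infty$, so the logits cannot all be bounded. Hence some auxiliary logit tends to $-\infty$, and $\theta_{t,w}\to\infty$. The other logits are nonpositive, so $\pi_t\to e_w$. □

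### C.2 Necessity for two actions

Suppose $\Sigma_2=\infty$. Take rewards $(\Delta,0)$ and $b_\star=-(\Delta-L(1-p))_+$, the binary evaluator of Anonymous (2026, Proposition 11). It is admissible at the boundary and has score gap $\min\{\Delta,L(1-p)\}$.

Let $z_t=\log(p_t/(1-p_t))$ and $J_t=\sigma+\Delta+|z_t|/\eta_t$. On a distinct pair, let $\zeta_t=\pm J_t$ with probability $\sigma^2/(2J_t^2)$ each, and $\zeta_t=0$ otherwise. This satisfies (A3), and a negative value gives $z_{t+1}\le0$.

We show that $\{z_t\to\infty\}$ is null. On this event there are finitely many negative noise values, so (M2) gives
$$\sum_t\chi_t/J_t^2<\infty.\tag{7}$$
By (M2) again, there are finitely many positive values as well.

Let $I_t$ indicate a distinct pair. Eventually $\partial z_t=I_t\eta_tL/(1+e^{z_t})$ with $z_t\ge0$, so $\partial e^{z_t}\asymp I_t\eta_t$. By (M2), $e^{z_T}\asymp1+H_T$, where $H_T=\sum_{t<T}\eta_t\chi_t$. It follows that
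$$\partial H_t\le\eta_te^{-z_t}\le\frac{C\eta_t}{1+H_t},\qquad(1+H_{t+1})^2-(1+H_t)^2\le C\eta_t .$$
Hence $e^{z_t}\le C\sqrt{S_t}$. Eventually, then, $\chi_t\ge cS_t^{-1/2}$ and $J_t\le Cu_t/\eta_t$. So (7) contradicts $\Sigma_2=\infty$, and recovery has probability zero from every initialization. □

### C.3 Necessity for three actions

Suppose $\Sigma_3<\infty$, and use (1) with actions $\star,w,a$. Only the pair $\{\star,w\}$ is noisy. With $k=d+p$, let
$$\zeta=\begin{cases}-k&\text{with probability }\sigma^2/(\sigma^2+k^2),\\ \sigma^2/k&\text{with probability }k^2/(\sigma^2+k^2).\end{cases}$$
This has mean zero and variance $\sigma^2$. The first outcome gives the observed contrast $-p$. The second, which we call a spike, has probability less than one and at most $Cp^2$.

Consider the *spike-free process*, in which this contrast is always $-p$. Start it from $x_0=-1$ and $\theta_{0,a}=-n_0\le-1$. Steps 1–3 concern this process.

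*Step 1: confinement.* Write $x_t=-1+X_t^+-X_t^-$, where $X^+$ accumulates the gains against $a$ and $X^-$ the losses against $w$. The logit $\theta_a$ is nonincreasing. Let $\tau$ be the first time that $X_t^+>1$.

Before $\tau$ we have $x\le0$, $\pi_w\ge1/3$, and $p\le e^{2x+\theta_a}\le e^{\theta_a}$. So (6) holds, and $\mathbb E_t\partial X_t^+\le C\eta_t\pi_{t,a}e^{\theta_{t,a}}$. Therefore $X_t^++Ce^{\theta_{t,a}}$, stopped at $\tau$, is a nonnegative supermartingale. By (M3), we can fix $n_0$ so that $\mathbb P(\tau=\infty)>0$.

*Step 2: the auxiliary action becomes rare.* The process $y_t=\theta_{t,w}-\theta_{t,a}\ge3$ is nondecreasing. Before $\tau$, the pair $\{w,a\}$ has probability at least $\frac29e^{-y_t}$ and raises it by $\eta_t$. For $\mu_t=\mathbb E[e^{-2y_t}\mathbf 1\{t<\tau\}]$, Jensen's inequality gives
$$\mu_{t+1}\le\mu_t-c\eta_t\mathbb E[e^{-3y_t}\mathbf 1\{t<\tau\}]\le\mu_t-c\eta_t\mu_t^{3/2}.$$
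By convexity, $\mu_{t+1}^{-1/2}\ge\mu_t^{-1/2}+c\eta_t$, so $\mu_t\le CS_t^{-2}$.

Let $\psi(y)=(ye^y)^{-3/2}$. On $[3,\infty)$, $\psi$ decreases and $e^{2y}\psi(y)$ increases. Hence $\psi(y_t)\le\psi(u_t)(1+S_t^2e^{-2y_t})$, and
$$\mathbb E\sum_{t<\tau}\psi(y_t)\le C\sum_t\psi(u_t)=C\Sigma_3<\infty.\tag{8}$$

*Step 3: almost surely on $\{\tau=\infty\}$, $y_T\le Ce^{-3x_T}$.* Let $I_t=\mathbf 1\{\theta_{t,a}\le x_t\}$, and define
$$\xi_t=I_te^{-3x_t}\,\partial X_t^-,\qquad\xi_t'=-I_t\,\partial\theta_{t,a}.$$
Both are nonnegative and uniformly bounded. For $\xi_t$, this follows from $\partial X_t^-\le\eta_tp_t/2$ and $e^{-3x}p\le e^{\theta_a-x}$. Using $e^{-3x}p^2=\pi_w\pi_a$,
$$\mathbb E_t\xi_t=I_t\eta_t\pi_{t,w}^2\pi_{t,a},\qquad\mathbb E_t\xi_t'\le CI_t\eta_t\pi_{t,a}.$$
On $\{\tau=\infty\}$ we have $\pi_{t,w}\ge1/3$ and $e^{-3x_t}\asymp e^{3X_t^-}$. Two applications of (M2) give
$$\sum_{t<T}\xi_t'\le C\Big(1+\sum_{t<T}e^{3X_t^-}\partial X_t^-\Big)\le Ce^{3X_T^-}.$$

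If $I_t=0$ for some $t<T$, then $-\theta_{t+1,a}\le-x_t+C\le X_T^-+C$. After the last such time, or from time zero if there is none, the decrease of $\theta_a$ is counted by $\xi'$. Hence $-\theta_{T,a}\le Ce^{3X_T^-}$. Step 3 follows from $y_T=-x_T-2\theta_{T,a}$.

*Conclusion.* On $\{\tau=\infty\}$, Step 3 gives
$$p_t^2=e^{3x_t}\pi_{t,w}\pi_{t,a}\le C/(y_te^{y_t}).$$
By (8), almost surely on this event, $\sum_tp_t^3<\infty$ and $y_t\to\infty$. In particular $\pi_t\to e_w$.

Now use independent uniform variables to mark each $\{\star,w\}$ round of the spike-free process with its spike probability. The true process can be coupled to agree with it until the first mark. This pair has conditional probability at most $2p_t$, so by (M2) the marking probabilities have a finite sum on $\{\tau=\infty\}$. Each is less than one, so given such a path there is a positive probability of no mark. The true process therefore converges to $e_w$ with positive probability. □

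### C.4 Proof of Theorem 2

Write $n=-\theta_a$, so that $\theta_w=n-x$. On the pair $\{\star,w\}$, let $\zeta=\pm\sigma$ with equal probabilities if $n>0$ and $x>-n^{1/4}$. In every other case let $\zeta=0$. We take $n_0$ large throughout.

The process $n_t$ is nondecreasing. The logit $x_t$ moves by at most $B=\bar\eta(G+\sigma)/2$ per round, and it decreases only in noisy rounds. Hence $x_t\ge-n_t^{1/4}-B$ at all times. Define
$$W=x+n^{1/4}+1+3B\ge1+2B,\qquad\Phi=\sqrt{W/n}.$$

Choose $\delta\in(0,\frac14)$ with $\delta':=(1-3\delta)/\gamma-2-\delta>0$. Let $\tau$ be the first time that $x_t>\delta n_t$ or $\eta_t<e^{-(1-3\delta)n_t}$. Before $\tau$,
$$\pi_w\ge\tfrac13,\qquad W\le n,\qquad p\le e^{-(1-2\delta)n}\le\eta_te^{-\delta n},\qquad\pi_a\ge e^{-(2+\delta)n}.\tag{9}$$

*Exit through $x_t>\delta n_t$.* We bound the contribution of each type of round to $\mathbb E_t\partial\Phi_t$.

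- **Noisy $\{\star,w\}$.** Here $n$ is unchanged and $|\partial W|\le W/2$. By Taylor's theorem, the mean change of $\sqrt W$ is at most $\eta_tW^{-3/2}(LpW/4-c\eta_t\sigma^2)$. This is nonpositive, because $pW\le\eta_tne^{-\delta n}$.
- **Noiseless $\{\star,w\}$.** The contribution is at most $C\eta_tp^2\le C\eta_t\pi_ae^{3x}\le C\eta_t\pi_ae^{-3n^{1/4}}$.
- **$\{\star,a\}$.** The contribution is at most $C\eta_tp\pi_a\le C\eta_t\pi_ae^{-n/2}$.
- **$\{w,a\}$.** Here $\partial W\le\eta_tn^{-3/4}$ and $n$ increases, so the contribution is at most $C\eta_t\pi_an^{-5/4}$.

Thus $\mathbb E_t\partial\Phi_t\le C\eta_t\pi_an^{-5/4}$. The pair $\{w,a\}$ also gives $\mathbb E_t\partial(n_t^{-1/4})\le-c\eta_t\pi_an^{-5/4}$. So $\Phi_t+Cn_t^{-1/4}$, stopped at $\tau$, is a nonnegative supermartingale. Its initial value tends to zero as $n_0\to\infty$, whereas $x>\delta n$ implies $\Phi>\sqrt\delta$. By (M3), the probability of this exit tends to zero.

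*Exit through a small step.* Fix an integer $k\ge n_0$. While $t<\tau$ and $n_t\le k$, (9) gives
$$\mathbb E_te^{-n_{t+1}}\le e^{-n_t}\big(1-c\eta_te^{-(2+\delta)k}\big).$$
Iterating this bound for $\mathbb E[e^{-n_t}\mathbf 1\{t\le\tau,\ n_t\le k\}]$ yields
$$\mathbb P(T\le\tau,\ n_T\le k)\le\exp\big(k-c(S_T-S_0)e^{-(2+\delta)k}\big).\tag{10}$$

Suppose this exit occurs with $k-1<n_\tau\le k$. The step-size hypothesis forces $S_\tau\ge ce^{(1-3\delta)k/\gamma}$. Apply (10) at the first deterministic time $T$ at which $S_T$ reaches this level. Summing over $k$ bounds the probability of this exit by $\sum_{k\ge n_0}\exp(k-ce^{\delta'k})$, which tends to zero.

Finally, letting $T\to\infty$ in (10) shows that $n_t\to\infty$ almost surely on $\{\tau=\infty\}$. There $x_t\le\delta n_t$, so $\pi_t\to e_w$. □

## D Regular Schedules

We complete Theorem 1(2b) by verifying the hypotheses of Proposition 6. Put $\lambda_t=\eta_t\sqrt{S_t}$ and $\Lambda_t=\lambda_t\sqrt{u_t}$. The steps are bounded, so $\partial u_t\asymp\eta_t/S_t$ and $\partial v_t\asymp\partial u_t/u_t$, and both increments are bounded. Therefore
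$$\eta_t^3\asymp\lambda_t^2\,\partial u_t\asymp\Lambda_t^2\,\partial v_t,\qquad\Sigma_2\asymp\sum_t\frac{\lambda_t\,\partial u_t}{u_t^2},\qquad\Sigma_3\asymp\sum_t\frac{\partial u_t}{\lambda_tu_t^{3/2}}\asymp\sum_t\frac{\partial v_t}{\Lambda_t}.$$

**Lemma 9.** *For a regular schedule, $\Sigma_2<\infty$ implies (W2), and $\Sigma_3=\infty$ implies both (W2) and (W3).*

*Proof.* Let $\bar\lambda_t=\max\{1,\lambda_0,\dots,\lambda_t\}$, and define $\bar\Lambda_t$ likewise. By regularity, $\bar\lambda_t$ is either bounded or comparable to $\lambda_t$. The same holds for $\bar\Lambda_t$ and $\Lambda_t$.

Suppose $\Sigma_2<\infty$. In either case $\sum_t\bar\lambda_t\,\partial u_t/u_t^2<\infty$. Define $\varphi(y)=\bar\lambda_t$ for $u_t\le5y<u_{t+1}$. Then $\int_1^\infty\varphi(y)y^{-2}dy<\infty$, so $\bar\lambda_t=O(u_t)$ and $\eta_t=O(u_te^{-u_t/2})$. Hence $\ell_t\ge u_t/5$ eventually, and for large $t$,
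$$\frac{\eta_t^3}{\ell_t^2\varphi(\ell_t)}\le C\frac{\lambda_t^2\,\partial u_t}{u_t^2\bar\lambda_t}\le C\frac{\bar\lambda_t\,\partial u_t}{u_t^2}.$$
This proves (W2).

Suppose $\Sigma_3=\infty$. By regularity, $\lambda_tu_t^{1/4}$ is bounded above or bounded away from zero. The second option would give $\Sigma_3\le C\sum_tu_t^{-5/4}\partial u_t<\infty$. So $\lambda_t=O(u_t^{-1/4})$. This gives $\Sigma_2<\infty$, hence (W2), and also
$$Q_T\le C\sum_{t<T}u_t^{-1/2}\,\partial u_t=O(\sqrt{u_T}).$$

Moreover, $\sum_t\partial v_t/\bar\Lambda_t=\infty$. Let $\bar\Lambda(v)=\bar\Lambda_t$ on $[v_t,v_{t+1})$ and $\bar\Lambda(v)=\bar\Lambda_0$ on $[1,v_0)$. Set
$$I(v)=1+\int_1^v\frac{dy}{\bar\Lambda(y)},\qquad h(v)=\frac1{\bar\Lambda(v)I(v)}.$$
Then $I(v)\to\infty$, the function $h\le1$ is nonincreasing, and $\int_1^vh=\log I(v)\to\infty$. Finally,
$$\sum_t\eta_t^3h(v_t)^3\le C\sum_t\frac{I(v_{t+1})-I(v_t)}{I(v_t)^3}<\infty$$
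by integral comparison. This proves (W3). □

For the table in Section 2.2, the case $\alpha=1$ is cube-summable. If $\alpha<1$, then $S_t\asymp t^{1-\alpha}\log^\beta t$ and $u_t\asymp\log t$, so the schedule is regular. The terms of $\Sigma_2$ and $\Sigma_3$ are respectively comparable to
$$t^{-(1+3\alpha)/2}(\log t)^{3\beta/2-2}\qquad\text{and}\qquad t^{-3(1-\alpha)/2}(\log t)^{-3(1+\beta)/2}.$$
The first series converges exactly when $\alpha>\frac13$, or $\alpha=\frac13$ and $\beta<\frac23$. The second diverges exactly when $\alpha>\frac13$, or $\alpha=\frac13$ and $\beta\le-\frac13$.
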